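\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\Q}{\mathsf{Q}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title{Exact Convergence Rates for Entropic Optimal Transport:\\
A Converse to Quantization}
\author{Claude}
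\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the convergence rate of entropic optimal transport with quadratic cost when one marginal has finite entropy and the other is arbitrary. Up to an error $O(\eps)$ that is uniform in the second marginal, the regularization gap equals an explicit integral of the Brenier potential and is attained by quantizing the optimal plan. As a consequence, the rate known for smooth manifolds fails in every fractional dimension, and in integer dimension it forces $C^2$-rectifiability. For two arbitrary marginals, quantization gives the exact leading term on the line and in the plane, but not in dimension four or higher.
\end{abstract}

\section{Introduction}

We consider the entropic optimal transport problem with quadratic cost,
\[
  \OT_\eps:=\inf_{\pi\in\Pi(\mu,\nu)}\int \tfrac12|x-y|^2\,d\pi+\eps D(\pi,\mu\otimes\nu),
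\]
where $D$ is relative entropy and $\mu,\nu$ are probabilities on $\R^d$ with finite second moments. Writing $\OT$ for the value at $\eps=0$, we ask how the gap $\OT_\eps-\OT$ is determined by the marginals.

Eckstein and Nutz~\cite{EN24} bounded this gap by quantization. Roughly speaking, one cuts an optimal plan into pieces, makes the two coordinates independent on each piece, and pays $\eps$ times the logarithm of the number of pieces. Under a moment condition, this gives the bound $\frac d2\eps\log(1/\eps)+O(\eps)$. That is the correct size if both marginals have regular densities, whereas the gap is $O(\eps)$ if one of them is finitely supported. Between these extremes lies a situation common in applications: $\mu$ is a diffuse reference measure, and $\nu$ is singular with no known regularity. Two questions arise. What is the rate in that situation? And does quantization find the true rate, or merely an upper bound?

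Our main result (Theorem~\ref{th:main}) answers both questions when $\mu$ has finite entropy. Let $\varphi$ be a Brenier potential from $\mu$ to $\nu$, and consider the set of increments over which $\varphi$ is affine up to~$\eps$,
\begin{equation}\label{eq:M}
  M_\eps(x):=\{v\in\R^d:\ |v|\le1,\ \varphi(x+v)+\varphi(x-v)-2\varphi(x)\le\eps\}.
\end{equation}
With $|M_\eps(x)|$ denoting its volume, we show that
\begin{equation}\label{eq:preview}
  \OT_\eps-\OT=\eps\int\log\frac1{|M_\eps(x)|}\,\mu(dx)+O(\eps).
\end{equation}
The formula holds for all $\eps>0$, no regularity of $\varphi$ is assumed, and the constant in the error term does not depend on~$\nu$. If $\Q_\eps\ge\OT_\eps$ denotes the best bound that quantization can give (Definition~\ref{de:Q}), we also obtain $\Q_\eps=\OT_\eps+O(\eps)$.

The formula shows that the rate depends on more than dimension. For $\nu$ with bounded density on a smooth $k$-dimensional manifold, the gap is $\frac k2\eps\log(1/\eps)+O(\eps)$. We prove that, conversely, this behavior forces a $k$-dimensional measure to live on countably many $C^2$ manifolds. In dimension $k+\sigma$ with $0<\sigma<1$, the coefficient is at least $\frac k2+\frac{\sigma}{1+\sigma}$, which is strictly more than half the dimension (Theorem~\ref{th:geometry}). This bound is sharp. A segment and the four-corner Cantor set both have dimension one, but their coefficients are $1/2$ and $2/3$ (Proposition~\ref{pr:products}).

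For two arbitrary marginals, the answer to the second question depends on the ambient dimension. If $d\le2$, then
\[
  \Q_\eps=\OT_\eps+O\big(\eps\log\log(1/\eps)\big)\qquad\text{for all }\mu,\nu,
\]
and in general quantization loses at most a factor $\lceil d/2\rceil$ in the leading term (Theorem~\ref{th:general}). For $d\ge4$ there is an actual loss, already for marginals on smooth surfaces, and it is unbounded as $d\to\infty$ (Proposition~\ref{pr:failure}). We do not settle the case $d=3$.

The main difficulty in~\eqref{eq:preview} is the lower bound, as there is no Hessian to which Laplace's method could be applied. The key observation is that the conditional laws of the entropic optimizer are, on average, within bounded relative entropy of log-concave measures, whatever $\nu$ may be. This remains true after tilting those measures by the duality gap. The entropy of a log-concave measure can be read off from sets of the form~\eqref{eq:M}, and the tilt compares these sets with the ones of~$\varphi$. For the upper bound, we quantize with cells shaped like $M_\eps(x)$. When both marginals are singular, volume is no longer available. We then view the level sets of the entropic density as incidences between points and halfspaces in $\R^{d+1}$, so that quantization becomes the problem of covering an incidence graph by complete bipartite graphs.

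For absolutely continuous marginals, expansions of $\OT_\eps$ were obtained in \cite{CT21,EMR15,Pal24}, among others. Recently, \cite{CGN26} identified the term of order $\eps$ for a smooth and uniformly convex Brenier potential, and \cite{NPPT26} did so for nondegenerate costs with a regular contact set. These results are more precise than~\eqref{eq:preview} where they apply, but they concern the coefficient $d/2$. The transport and entropy parts of the gap are estimated separately in~\cite{MS25}, and finitely supported $\nu$ is treated in~\cite{ANS22}. For singular marginals, the closest works are \cite{CPT23,EN24,NP25}. They give upper bounds in terms of dimensions, and lower bounds under nondegeneracy or signature conditions for marginals on smooth spaces. For Gaussian $\mu$ and arbitrary $\nu$, Liu~\cite{Liu26} characterizes the regularized maximal correlation up to multiplicative constants; an estimate of that type does not resolve the vanishing difference $\OT_\eps-\OT$. We are not aware of an earlier two-sided formula for the gap with arbitrary~$\nu$.

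Several of our tools come from other fields. The sets~\eqref{eq:M} are a functional version of Macbeath regions~\cite{Mac52}, and Lemma~\ref{le:partition} adapts the covering argument of \cite{BL88,ELR70}. Similar symmetrized level sets of log-Laplace transforms appear in~\cite{KM12}. Quantized couplings with finitely many pieces are the low-rank couplings of \cite{FHN19,SCP21}. The comparison of $\Q_\eps$ with $\OT_\eps$ is a transport analogue of comparing common information with mutual information \cite{KLE14,Wyn75}; see~\cite{LE17} for real random variables with a log-concave joint density. Shallow cuttings were applied to incidence graphs of halfspaces by Chan and Har-Peled~\cite{CH23}. Our counterexample uses the known lifting of point-line incidences to halfspaces in $\R^5$; see \cite{CH23,Eri96}.

Section~\ref{se:prelims} fixes the notation and provides the lemmas on quantized couplings and Macbeath regions. The rate formula, its geometric consequences and the theorem on arbitrary marginals are proved in Section~\ref{se:main}. Section~\ref{se:sharpness} contains the examples, and Appendix~\ref{se:appendix} treats densities with infinite entropy.

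\section{Preliminaries}\label{se:prelims}

\subsection{Setting and Notation}

Throughout, $\mu,\nu\in\cP_2(\R^d)$ have finite second moments, $P:=\mu\otimes\nu$ and $c(x,y):=\frac12|x-y|^2$. We write $|A|$ for Lebesgue measure, $A^\circ$ for the polar set, $\gamma$ for the standard Gaussian measure (and its density), $h$ for differential entropy and $H(p)=\sum_jp_j\log(1/p_j)$ for discrete entropy. We often use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
  \int F\,d\eta\le D(\eta,\eta')+\log\int e^F\,d\eta'.
\end{equation}
We say that $\mu$ has finite entropy if $D(\mu,\gamma)<\infty$. In that case, the definition of $D$ and \eqref{eq:DV} with $F=|x|^2/4$ give
\begin{equation}\label{eq:moments}
  -h(\mu)\le D(\mu,\gamma),\qquad \int|x|^2\,d\mu\le4D(\mu,\gamma)+2d\log2.
\end{equation}

The problem $\OT_\eps$ has a unique optimizer $\pi_\eps$, and its density has the form
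\begin{equation}\label{eq:rho}
  \rho(x,y):=\frac{d\pi_\eps}{dP}(x,y)=e^{(x\cdot y-\alpha(x)-\beta(y))/\eps},
  \qquad \alpha(x)=\eps\log\int e^{(x\cdot y-\beta(y))/\eps}\,\nu(dy);
\end{equation}
see~\cite[Section~4]{Nutz}. We use the second formula to define $\alpha$ on all of $\R^d$. Then $\alpha$ is convex and lower semicontinuous with values in $(-\infty,\infty]$, and
\begin{equation}\label{eq:everywhere}
  \int\rho(x,y)\,\nu(dy)\le1\qquad\text{for every }x\in\R^d.
\end{equation}
The normalized gap splits into a transport part and an entropy part,
\[
  G_\eps:=\frac{\OT_\eps-\OT}{\eps}=S_\eps+I_\eps,\qquad
  S_\eps:=\frac1\eps\Big(\int c\,d\pi_\eps-\OT\Big),\qquad I_\eps:=D(\pi_\eps,P),
\]
both of which are finite and nonnegative.

If $\mu$ is absolutely continuous, a \emph{Brenier potential} is any lower semicontinuous convex $\varphi:\R^d\to(-\infty,\infty]$ such that the interior $\Omega$ of $\{\varphi<\infty\}$ carries $\mu$ and $(\nabla\varphi)_\#\mu=\nu$. The duality gap $\hat c(x,y):=\varphi(x)+\varphi^*(y)-x\cdot y\ge0$ satisfies
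\begin{equation}\label{eq:duality}
  \int c\,d\pi-\OT=\int\hat c\,d\pi,\qquad\pi\in\Pi(\mu,\nu).
\end{equation}
For a convex function $W$ with $W(x)<\infty$, we set
\[
  \Delta_xW(v):=W(x+v)+W(x-v)-2W(x).
\]
This is an even, nonnegative, convex function of $v$ that vanishes at the origin. In particular, $\Delta_xW(tv)\le t\Delta_xW(v)$ for $t\in(0,1]$.

\subsection{Quantized Couplings}

\begin{definition}\label{de:Q}
A \emph{quantized coupling} is a coupling $\pi\in\Pi(\mu,\nu)$ together with a representation $\pi=\sum_jp_j\,\mu_j\otimes\nu_j$ as a countable mixture of product probabilities. We set
\[
  \Q_\eps:=\inf\Big\{\int c\,d\pi+\eps H(p)\Big\},
\]
where the infimum is taken over all quantized couplings.
\end{definition}

In probabilistic terms, $X\sim\mu$ and $Y\sim\nu$ are conditionally independent given a discrete label $Z$ with law $p$. The mutual information then satisfies $D(\pi,P)=I(X;Y)\le I(X;Z)\le H(p)$, so that
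\[
  \OT_\eps\le\Q_\eps.
\]
For two marginals, the double shadow and the martingale coupling of~\cite{EN24} are quantized couplings, and so is the block approximation of~\cite{CDPS17}. Their relative entropy is estimated in \cite{CPT23,EN24} by the entropy or the log-cardinality of a label. Thus $\Q_\eps$ is at most any bound obtained in those ways.

\begin{lemma}[Stability]\label{le:stability}
The values $\OT$, $\OT_\eps$ and $\Q_\eps$ are Lipschitz functions of $(\mu,\nu)$ with respect to $W_2$ on any set of marginals with bounded second moments, uniformly in~$\eps$.
\end{lemma}

\begin{proof}
We use the shadow construction of~\cite{EN22}. Given $(X,Y)$, draw $X'$ from $X$ and $Y'$ from $Y$ through $W_2$-optimal kernels to the new marginals, with independent randomizations. This does not increase mutual information, and it preserves conditional independence given a label. By the Cauchy--Schwarz inequality, the expected cost changes by at most a constant times $\|X-X'\|_{L^2}+\|Y-Y'\|_{L^2}$.
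\end{proof}

\subsection{Macbeath Regions}

Let $\varphi$ be a Brenier potential. For $x\in\Omega$, the set $M_\eps(x)$ of~\eqref{eq:M} is compact, convex and symmetric, with nonempty interior. The following partition will be our quantizer.

\begin{lemma}[Partition]\label{le:partition}
Given $\eps>0$, there are countably many $x_j\in\Omega$, $y_j\in\partial\varphi(x_j)$ and a Borel partition $(C_j)$ of $\Omega$ such that, with $M_j:=M_\eps(x_j)$,
\begin{itemize}
\item[(i)] the sets $x_j+\frac1{136}M_j$ are disjoint, and $C_j\subset x_j+\frac18M_j$;
\item[(ii)] $M_\eps(x)\subset4M_j$ for $x\in C_j$;
\item[(iii)] if $x,x'\in C_j$ and $y'\in\partial\varphi(x')$, then $y'\in y_j+2\eps M_j^\circ$ and $\hat c(x,y')\le2\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $M=M_\eps$. For $x\in\Omega$, let $\varphi_x\ge0$ be $\varphi$ minus a supporting affine function at $x$. Then
\begin{equation}\label{eq:flat}
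  0\le\varphi_x\le\eps\qquad\text{on }x+M(x).
\end{equation}
Let $x'\in x+\frac12M(x)\subset\Omega$ and $v\in M(x)$. As $x'\pm v/2\in x+M(x)$, we have $\Delta_{x'}\varphi(v/2)\le2\eps$ and hence $v/4\in M(x')$. That is, $M(x)\subset4M(x')$. If even $x'\in x+\frac18M(x)$, it follows that $x\in x'+\frac12M(x')$, and we can exchange the two points. Thus
\begin{equation}\label{eq:engulf}
  \tfrac14M(x)\subset M(x')\subset4M(x)\qquad\text{for }x'\in x+\tfrac18M(x).
\end{equation}

Choose a maximal family of points $x_j\in\Omega$ such that the sets $x_j+\frac1{136}M_j$ are disjoint. It is countable since these sets have interior points. For any $x\in\Omega$, the set $x+\frac1{136}M(x)$ meets some $x_j+\frac1{136}M_j$, say in $z$. By~\eqref{eq:engulf} we have $M(x)\subset4M(z)\subset16M_j$, whence $x-x_j\in\frac{17}{136}M_j=\frac18M_j$. So the sets $x_j+\frac18M_j$ cover $\Omega$, and we obtain $C_j$ by removing from each of them the preceding ones. This gives~(i), and (ii) follows from~\eqref{eq:engulf}.

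Let $y_j$ be the slope used to define $\varphi_{x_j}$. In~(iii), $y'-y_j$ is a subgradient of $\varphi_{x_j}$ at $x'$. For $v\in M_j$, \eqref{eq:flat} gives $(y'-y_j)\cdot v/2\le\varphi_{x_j}(x'+v/2)\le\eps$, which is the first claim. As $x'-x\in\frac14M_j$, we also get
\[
  \hat c(x,y')=\varphi_{x_j}(x)-\varphi_{x_j}(x')+(y'-y_j)\cdot(x'-x)\le\eps+\eps/2.\qedhere
\]
\end{proof}

The next lemma is the basis of the lower bound. If a measure is close to a log-concave one, its entropy cannot much exceed the mean log-volume of the associated Macbeath regions.

\begin{lemma}[Entropy bound]\label{le:logconcave}
Let $e^{-W}$ be a probability density on $\R^d$, with $W$ convex and lower semicontinuous, and let $N_W(x):=\{v:\Delta_xW(v)\le1\}$. If $\eta$ is a probability such that $h(\eta)$ and $\kappa:=D(\eta,e^{-W})$ are finite, then
\[
  \int\log\frac1{|N_W(x)|}\,\eta(dx)\le-h(\eta)+Cd\big(\log(2d)+\kappa\big)
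\]
for a universal constant $C$.
\end{lemma}

\begin{proof}
\emph{Step 1.} As $e^{-W}$ is a density, $W$ is coercive and attains its minimum $m$ at some $x_0$. Let $K:=\{W\le m+1\}$. By convexity, $\{W\le m+t\}\subset x_0+t(K-x_0)$ for $t\ge1$, so that
\[
  e^m=\int_0^\infty e^{-t}\,|\{W\le m+t\}|\,dt\le(1+d!)\,|K|.
\]
By John's theorem, $K$ contains an ellipsoid $E$ with $|E|\ge d^{-d}|K|$. After a translation, $E$ is centered at the origin.

Convexity also gives $\int e^{-(W+m)/2}\,dx\le\int e^{-W((x+x_0)/2)}\,dx=2^d$. Hence \eqref{eq:DV} with $F=(W-m)/2$ yields $\int W\,d\eta\le m+2\kappa+2d\log2$. Since $h(\eta)=\int W\,d\eta-\kappa$, we conclude that
\begin{equation}\label{eq:hE}
  h(\eta)\le\log|E|+\kappa+Cd\log(2d).
\end{equation}

\emph{Step 2.} We show that $N_W(x)$ is rarely much smaller than $E$. For $\lambda\in(0,1)$, $v\in E$ and $x_\lambda:=x/(1-\lambda)$,
\[
  W(x\pm\lambda v)\le(1-\lambda)W(x_\lambda)+\lambda(m+1)\le W(x_\lambda)+\lambda.
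\]
On $\{W<\infty\}$, define $g_\lambda(x):=W(x_\lambda)+\lambda-W(x)$. The display shows that $\lambda E\subset N_W(x)$ whenever $g_\lambda(x)\le1/2$. With $v=0$, it shows that $g_\lambda\ge0$, and that $W(x_\lambda)<\infty$ implies $W(x)<\infty$. A change of variables now gives
\[
  \int(1-e^{-g_\lambda})\,e^{-W}\,dx=1-e^{-\lambda}(1-\lambda)^d\le(d+1)\lambda.
\]
By Markov's inequality, $\{g_\lambda>1/2\}$ has probability at most $6d\lambda$ under $e^{-W}$. Therefore $U:=(|E|/|N_W|)^{1/d}$ exceeds $t>1$ with probability at most $6d/t$, which implies $\int\sqrt U\,e^{-W}dx\le7d$. Applying \eqref{eq:DV} to $F=\frac12\log U$, we obtain
\[
  \int\log\frac{|E|}{|N_W|}\,d\eta\le2d\big(\kappa+\log(7d)\big).
\]
Together with~\eqref{eq:hE}, this is the claim.
\end{proof}

\section{Main Results}\label{se:main}

\subsection{Rate for One Marginal with Finite Entropy}

\begin{theorem}\label{th:main}
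Let $\mu$ have finite entropy, let $\nu\in\cP_2(\R^d)$ be arbitrary and let $\varphi$ be any Brenier potential. Set
\[
  V_\eps:=\int\log\frac1{|M_\eps(x)|}\,\mu(dx),\qquad
  \Lambda:=d\big(\log(2d)+D(\mu,\gamma)\big).
\]
There is a universal constant $C$ such that for all $\eps>0$,
\[
  V_\eps-C\Lambda\ \le\ D(\pi_\eps,P)\ \le\ \frac{\OT_\eps-\OT}{\eps}\ \le\ \frac{\Q_\eps-\OT}{\eps}\ \le\ V_\eps+C\Lambda.
\]
In particular, $\Q_\eps-\OT_\eps$ and $\int c\,d\pi_\eps-\OT$ are both at most $2C\Lambda\eps$.
\end{theorem}

\begin{example}[Smooth potentials]
Suppose that $\varphi$ depends only on $k$ coordinates, and that its Hessian in those coordinates is bounded and uniformly positive definite. For $\eps\le1$, the set $M_\eps(x)$ is comparable to a box with $k$ sides of length $\sqrt\eps$ and $d-k$ sides of length one. Hence $V_\eps=\frac k2\log(1/\eps)+O(1)$. For $k=d$, this is the rate of \cite[Corollary~3.14]{EN24}. For $k<d$, the optimal plan is still $d$-dimensional, so that round cells of diameter $\sqrt\eps$ would again give the coefficient $d/2$. The elongated shape of the cells is therefore essential.
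\end{example}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The second and third inequalities were noted in Section~\ref{se:prelims}. Below, $C$ is universal and may change between lines.

\emph{Step 1: upper bound.} Consider the partition of Lemma~\ref{le:partition} and set $p_j:=\mu(C_j)$, discarding cells of mass zero. With $\mu_j:=\mu(\,\cdot\,|C_j)$ and $\nu_j:=(\nabla\varphi)_\#\mu_j$, the measure $\pi:=\sum_jp_j\,\mu_j\otimes\nu_j$ is a quantized coupling. By \eqref{eq:duality} and Lemma~\ref{le:partition}\,(iii), its cost is at most $\OT+2\eps$.

The numbers $q_j:=\gamma(x_j+\frac1{136}M_j)$ have sum at most one. For $x\in C_j$, the set $x_j+\frac1{136}M_j$ lies within distance one of $x$, so that Lemma~\ref{le:partition}\,(ii) gives
\[
  q_j\ge(2\pi)^{-d/2}e^{-(|x|+1)^2/2}\,544^{-d}\,|M_\eps(x)|.
\]
By Gibbs' inequality and~\eqref{eq:moments},
\begin{equation}\label{eq:Hp}
  H(p)\le\sum_jp_j\log\frac1{q_j}\le V_\eps+C\Lambda.
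\end{equation}
This proves the last inequality of the theorem.

\emph{Step 2: log-concave comparison.} The conditional law of $x$ given $y$ under $\pi_\eps$ is $\pi^y:=\rho(\cdot,y)\mu$. As $\log\rho$ and the log-density of $\mu$ are $\pi_\eps$-integrable,
\begin{equation}\label{eq:chain}
  \int h(\pi^y)\,\nu(dy)=h(\mu)-I_\eps.
\end{equation}
Define
\[
  e^{-W_y(x)}:=\frac1{z(y)}\,\rho(x,y)\exp\Big(-\frac{\hat c(x,y)}{\eps(1+S_\eps)}\Big)\gamma(x),
\]
where $z(y)$ normalizes the integral in $x$. By \eqref{eq:everywhere} and $\hat c\ge0$, we have $\int z\,d\nu\le1$. Moreover, $z>0$ $\nu$-a.e., because $\alpha$ and $\varphi$ are finite $\mu$-a.e.\ and $\mu$ is absolutely continuous. Thus $e^{-W_y}$ is a probability density for $\nu$-a.e.\ $y$, and $W_y$ is convex and lower semicontinuous by~\eqref{eq:rho}. The factor $\rho$ cancels in the relative entropy:
\[
  D(\pi^y,e^{-W_y})=\int\Big(\log\frac{d\mu}{d\gamma}+\frac{\hat c(\cdot,y)}{\eps(1+S_\eps)}\Big)d\pi^y+\log z(y).
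\]
Using \eqref{eq:duality} and $\log z\le z-1$, we deduce
\begin{equation}\label{eq:close}
  \int D(\pi^y,e^{-W_y})\,\nu(dy)\le D(\mu,\gamma)+1.
\end{equation}

\emph{Step 3: lower bound.} As $\alpha$ is convex, we have for $\pi_\eps$-a.e.\ $(x,y)$ that
\[
  \Delta_xW_y(v)\ge\frac{\Delta_x\varphi(v)}{\eps(1+S_\eps)}+|v|^2,\qquad v\in\R^d,
\]
and hence $N_{W_y}(x)\subset(1+S_\eps)M_\eps(x)$. We apply Lemma~\ref{le:logconcave} to $\pi^y$ and $W_y$ and integrate with respect to $\nu$. In view of \eqref{eq:chain}, \eqref{eq:close} and \eqref{eq:moments}, the result is
\[
  V_\eps-d\log(1+S_\eps)\le I_\eps+C\Lambda.
\]
Since $d\log(1+S_\eps)\le d\log(2d)+(1+S_\eps)/2$, we arrive at
\begin{equation}\label{eq:lower}
  V_\eps\le I_\eps+S_\eps/2+C\Lambda.
\end{equation}
On the other hand, Step~1 shows $S_\eps+I_\eps\le V_\eps+C\Lambda$. The two inequalities imply $S_\eps\le C\Lambda$, and then \eqref{eq:lower} gives the first inequality of the theorem.
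\end{proof}

\begin{remark}[On uniformity]
As $\Lambda$ does not involve $\nu$, the target may vary with $\eps$. For instance, the formula holds for empirical measures with any number of atoms and any $\eps$, including the transition between the semi-discrete and the continuous regime.
\end{remark}

\subsection{Rate and Geometry of the Target}

We say that $\nu$ is \emph{$s$-Frostman} if there is $L$ such that every ball of radius $r>0$ has $\nu$-mass at most $Lr^s$.

\begin{theorem}\label{th:geometry}
Let $\mu$ have finite entropy and let $\nu$ be compactly supported and $s$-Frostman, where $s=k+\sigma$ with $k\in\{0,\dots,d-1\}$ and $\sigma\in[0,1]$.
\begin{itemize}
\item[(i)] There is $K$ such that for all $\eps\in(0,1]$,
\[
  \OT_\eps-\OT\ge\Big(\frac k2+\frac{\sigma}{1+\sigma}\Big)\eps\log\frac1\eps-K\eps.
\]
\item[(ii)] Let $s=k\ge1$. If $\OT_\eps-\OT\le\frac k2\eps\log(1/\eps)+O(\eps)$ along some sequence $\eps\to0$, then $\nu$ is concentrated on a countable union of $k$-dimensional $C^2$ submanifolds.
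\end{itemize}
\end{theorem}

\begin{remark}[On the converse]
If $\nu$ has a bounded density on a compact $k$-dimensional $C^2$ submanifold, and $\mu$ has compact support and bounded density, then the upper bound in~(ii) holds by \cite[Theorem~3.7]{NP25}. Part~(ii) shows that second-order smoothness is needed there. The bound fails, for instance, for normalized arc length on a compact $C^1$ curve that meets every $C^2$ curve in a null set.
\end{remark}

The proof of~(ii) uses a theorem of Alberti~\cite{Alb94}: if $\psi:\R^d\to\R$ is convex and $0<k<d$, then $\{y:\dim\partial\psi(y)\ge d-k\}$ is covered, up to an $\mathcal H^k$-null set, by countably many $k$-dimensional $C^2$ submanifolds.

\begin{proof}[Proof of Theorem~\ref{th:geometry}]
Replacing $\varphi$ by $\sup_{y\in\spt\nu}(x\cdot y-\varphi^*(y))$, we may assume that $\varphi$ is Lipschitz on $\R^d$. Let $\ell:=\log(1/\eps)$. Constants $K$ may change between lines but do not depend on $\eps\in(0,1]$.

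\emph{Step 1: widths.} For a symmetric convex body $M$, let $w_i(M)$ be the largest radius of a centered $(d-i+1)$-dimensional ball contained in $M$. The numbers $w_1\le\dots\le w_d$ are monotone and homogeneous in $M$, and for an ellipsoid they are the semi-axes. By John's theorem, $|M|$ is comparable to $\prod_iw_i$, and $M^\circ$ is contained in a box with half-sides $\sqrt d/w_i$. We write $w_i(x):=w_i(M_\eps(x))\le1$ and
\[
  L_i:=\int\log\frac1{w_i(x)}\,\mu(dx),\qquad L_1\ge\dots\ge L_d\ge0.
\]
Theorem~\ref{th:main} states that
\begin{equation}\label{eq:sumL}
  |G_\eps-(L_1+\dots+L_d)|\le K.
\end{equation}

Let $g(x):=1+\eps^{-1}\sum_i\Delta_x\varphi(\sqrt\eps\,e_i)$, where $(e_i)$ is the standard basis. The points $\pm\sqrt\eps\,e_i/g(x)$ belong to $M_\eps(x)$, so that $w_1(x)\ge\sqrt{\eps/d}\,/g(x)$. The convolution $\varphi*\gamma$ has bounded second derivatives, which implies $\int g\,d\gamma\le K$. By \eqref{eq:DV} we get $\int\log g\,d\mu\le K$, and thus
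\begin{equation}\label{eq:L1}
  L_1\le\ell/2+K.
\end{equation}

\emph{Step 2: mass of a cell.} Consider again the cells $C_j$ and their masses $p_j$. For $x\in C_j$, Lemma~\ref{le:partition}\,(ii),(iii) show that $\nabla\varphi$ maps $C_j$ into $y_j+8\eps M_\eps(x)^\circ$. This set lies in a box with sides $K\eps/w_i(x)$, and can be covered by $K\prod_{i\le k}(w_{k+1}(x)/w_i(x))$ balls of radius $\eps/w_{k+1}(x)$. As $(\nabla\varphi)_\#\mu=\nu$, the Frostman condition gives
\[
  p_j\le K\eps^s\,w_{k+1}(x)^{-\sigma}\prod_{i\le k}w_i(x)^{-1},\qquad x\in C_j.
\]
We take logarithms and integrate. Since $H(p)\le G_\eps+K$ by \eqref{eq:Hp} and Theorem~\ref{th:main},
\begin{equation}\label{eq:frostman}
  G_\eps\ge s\ell-\sum_{i\le k}L_i-\sigma L_{k+1}-K.
\end{equation}
Combining \eqref{eq:frostman} with \eqref{eq:sumL} and with \eqref{eq:L1}, respectively, we obtain
\begin{align}
  2G_\eps&\ge s\ell+(1-\sigma)L_{k+1}-K,\label{eq:first}\\
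  G_\eps&\ge(s-k/2)\ell-\sigma L_{k+1}-K.\label{eq:second}
\end{align}
Multiply \eqref{eq:first} by $\sigma$ and \eqref{eq:second} by $1-\sigma$, and add. This yields
\[
  (1+\sigma)G_\eps\ge\big((1+\sigma)k/2+\sigma\big)\ell-K,
\]
which is~(i).

\emph{Step 3: rigidity.} Under the assumptions of~(ii), \eqref{eq:first} shows that $L_{k+1}$ remains bounded along a sequence $\eps\downarrow0$. The compact sets $M_\eps(x)$ shrink as $\eps\downarrow0$. By monotone convergence, $w_{k+1}(M_\eps(x))$ has a positive limit for $\mu$-a.e.\ $x$. By compactness of the Grassmannian, $\bigcap_\eps M_\eps(x)$ then contains a centered $(d-k)$-dimensional ball $B_x$.

As $\Delta_x\varphi=0$ on $B_x$, the function $\varphi$ coincides on $x+B_x$ with its tangent plane at $x$. For any integer $n\ge|x|+1$, the finite convex function $\psi_n(y):=\sup_{|x'|\le n}(x'\cdot y-\varphi(x'))$ therefore satisfies $x+B_x\subset\partial\psi_n(\nabla\varphi(x))$. So $\nu$ is concentrated on $\bigcup_n\{\dim\partial\psi_n\ge d-k\}$. A $k$-Frostman measure does not charge $\mathcal H^k$-null sets, and (ii) follows from Alberti's theorem.
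\end{proof}

\subsection{Rate for Arbitrary Marginals}

We now drop the assumption on $\mu$. Note that $G_\eps=O(\log(1/\eps))$ for all marginals in $\cP_2(\R^d)$. Indeed, rounding $X\sim\mu$ to the grid $\eps\Z^d$ gives a label of entropy at most $d\log(1/\eps)+O(1)$, and Lemma~\ref{le:stability} applies.

\begin{theorem}\label{th:general}
There is a constant $C_d$ such that for all $\mu,\nu\in\cP_2(\R^d)$ and $\eps>0$,
\[
  \OT_\eps-\OT\ \le\ \Q_\eps-\OT\ \le\ \lceil d/2\rceil\,(\OT_\eps-\OT)+C_d\,\eps\log(2+G_\eps).
\]
In particular, if $d\le2$, then $\Q_\eps=\OT_\eps+O(\eps\log\log(1/\eps))$ as $\eps\to0$.
\end{theorem}

The proof relies on two results from discrete geometry. The first is Matou\v sek's shallow cutting lemma~\cite{Mat92}, and the second is due to Alon, Pach, Pinchasi, Radoi\v ci\'c and Sharir~\cite{APPRS05}.

\begin{lemma}\label{le:discrete}
Let $m\ge2$.
\begin{itemize}
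\item[(i)] Consider $n$ non-vertical hyperplanes in general position in $\R^m$, and let $1\le r\le n$. The points lying above at most $n/r$ of the hyperplanes can be covered by at most $C_mr^{\lfloor m/2\rfloor}$ closed, possibly unbounded $m$-dimensional simplices, such that the interior of each simplex meets at most $n/r$ of the hyperplanes.
\item[(ii)] Any two finite families $A,B$ of vectors in $\R^m$ have subfamilies $A',B'$, each containing at least a fraction $2^{-m-1}$ of the respective family, such that either $a\cdot b\ge0$ on all of $A'\times B'$ or $a\cdot b<0$ on all of $A'\times B'$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:general}]
By Lemma~\ref{le:stability}, all terms are $W_2$-continuous in the marginals. We may thus assume that $\mu$ and $\nu$ are each uniform on $n$ points, and we work on the product of their supports. A product set will be called a rectangle. Let $q:=\lceil d/2\rceil=\lfloor(d+1)/2\rfloor$. Constants $C$ depend only on~$d$.

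In the first two steps, we fix $k\in\Z$ such that $U_k:=\{\rho\ge e^k\}$ is nonempty, and set $r:=e^{k^+}$. As $\rho\le n$, we have $1\le r\le n$.

\emph{Step 1: covering $U_k$ by few rectangles.} By~\eqref{eq:rho}, $(x,y)\in U_k$ means that the point $(x,-\alpha(x))\in\R^{d+1}$ lies on or above the graph of the affine function $\xi\mapsto\beta(y)+\eps k-\xi\cdot y$. By lowering and perturbing these $n$ hyperplanes slightly, we can keep the same relation while ensuring that they are in general position and contain none of the $n$ points. Since $\int\rho(x,\cdot)\,d\nu=1$, each point lies above at most $n/r$ hyperplanes.

Apply Lemma~\ref{le:discrete}\,(i) and assign each point to one simplex containing it. This partitions $\spt\mu$ into $J\le Cr^q$ nonempty classes $A_j$. Let $B_j$ be the set of all $y$ such that $(x,y)\in U_k$ for some $x\in A_j$. The hyperplane of such a $y$ either meets the interior of the simplex or lies below every point of the class, so that $\nu(B_j)\le2/r$. The disjoint rectangles $A_j\times B_j$ cover $U_k$, and for $\theta\in(0,1)$, H\"older's inequality gives
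\begin{equation}\label{eq:coarse}
  \sum_jP(A_j\times B_j)^\theta\le(2/r)^\theta J^{1-\theta}\le Cr^{q(1-\theta)-\theta}.
\end{equation}

\emph{Step 2: passing to rectangles inside $U_k$.} Call a rectangle homogeneous if it is contained in $U_k$ or disjoint from it. Membership in $U_k$ is decided by the sign of the inner product of $(x,\alpha(x),1)$ and $(y,-1,-\beta(y)-\eps k)$ in $\R^{d+2}$. By Lemma~\ref{le:discrete}\,(ii), every rectangle contains a homogeneous rectangle with at least a fraction $\delta:=4^{-d-3}$ of its $P$-mass. The remainder is the disjoint union of two rectangles, to which we apply the same procedure.

Starting from $A_j\times B_j$, we obtain a finite partition into homogeneous rectangles. Generation $i\ge0$ consists of at most $2^i$ of them, with total mass at most $(1-\delta)^iP(A_j\times B_j)$. Fix $\theta<1$, depending only on $d$, such that $2^{1-\theta}(1-\delta)^\theta<1$. By H\"older's inequality in each generation, the sum of $P(R)^\theta$ over this partition is at most $CP(A_j\times B_j)^\theta$. Keeping the rectangles contained in $U_k$ and using~\eqref{eq:coarse}, we have found a partition $\cR_k$ of $U_k$ into rectangles such that
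\begin{equation}\label{eq:fine}
  \sum_{R\in\cR_k}P(R)^\theta\le Cr^{q(1-\theta)-\theta}.
\end{equation}

\emph{Step 3: the quantized coupling.} Label the point $(x,y)$ by $Z=(k,R)$, where $k=\lfloor\log\rho(x,y)\rfloor$ and $R\in\cR_k$ contains $(x,y)$. Let $p$ be the law of $Z$ under $\pi_\eps$. Let $\pi$ be the quantized coupling obtained by replacing each conditional law $\pi_\eps(\,\cdot\,|Z=(k,R))$ with the product of its marginals. Under the conditional law we have $\log\rho<k+1$. The product is supported in $R$, where $\log\rho\ge k$. As $c+\eps\log\rho$ is a function of $x$ plus a function of $y$,
\begin{equation}\label{eq:costgeneral}
  \int c\,d(\pi-\pi_\eps)=\eps\int\log\rho\,d(\pi_\eps-\pi)\le\eps.
\end{equation}

It remains to bound $H(p)$. From $p_{k,R}\le e^{k+1}P(R)$ and~\eqref{eq:fine}, we get
\[
  \sum_{R\in\cR_k}p_{k,R}^\theta\le Ce^{q(1-\theta)k^+}\qquad\text{for every }k.
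\]
Regarding $k$ as a random variable under $\pi_\eps$, Jensen's inequality gives
\[
  \E\log\frac{p_Z^{\theta-1}}{e^{q(1-\theta)k^+}(1+|k|)^2}\le\log\sum_{k\in\Z}\frac{C}{(1+|k|)^2}\le C.
\]
That is, $H(p)\le q\,\E k^++C\,\E\log(1+|k|)+C$. Since $\int(\log\rho)^-\,d\pi_\eps\le1/e$, we have $\E k^+\le\E|k|\le I_\eps+2$, and hence
\[
  H(p)\le qI_\eps+C\log(2+I_\eps).
\]
With~\eqref{eq:costgeneral}, we conclude that $(\Q_\eps-\OT)/\eps\le S_\eps+qI_\eps+C\log(2+I_\eps)$. The claim follows as $G_\eps=S_\eps+I_\eps$.
\end{proof}

\begin{remark}[On the proof]
In Theorem~\ref{th:main} we quantized the unregularized optimal plan, whereas here we quantize $\pi_\eps$. The factor $\lceil d/2\rceil$ comes from the number of faces of a polytope in $\R^{d+1}$. That number is at most linear in the number of facets precisely when $d+1\le3$.
\end{remark}

\section{Sharpness}\label{se:sharpness}

We first show that the coefficient in Theorem~\ref{th:geometry}\,(i) is attained, and that the dimension of $\nu$ does not determine the rate. Call a probability on $[0,1]$ \emph{$\sigma$-regular} if it is $\sigma$-Frostman and its support can be covered by $O(r^{-\sigma})$ intervals of length $r\le1$. Examples are a Dirac mass ($\sigma=0$), the uniform law on a self-similar Cantor set ($0<\sigma<1$) and Lebesgue measure ($\sigma=1$).

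\begin{proposition}[Sharpness of Theorem~\ref{th:geometry}]\label{pr:products}
Let $\mu$ be uniform on $[0,1]^d$ and $\nu=\nu_1\otimes\dots\otimes\nu_d$, where $\nu_i$ is $\sigma_i$-regular. Then, as $\eps\to0$,
\[
  \OT_\eps-\OT=\Big(\sum_{i=1}^d\frac{\sigma_i}{1+\sigma_i}\Big)\eps\log\frac1\eps+O(\eps).
\]
For fixed dimension $s=\sum_i\sigma_i=k+\sigma$, the coefficient takes every value between $\frac k2+\frac\sigma{1+\sigma}$ and $\frac{sd}{s+d}$.
\end{proposition}

\begin{proof}
The cost is additive over the coordinates. As the coordinates of $X\sim\mu$ are independent, $I(X;Y)\ge\sum_iI(X_i;Y_i)$, with equality for products of couplings. Hence $\OT$ and $\OT_\eps$ are additive, and it suffices to treat $d=1$. The lower bound is then Theorem~\ref{th:geometry}\,(i) with $k=0$.

For the upper bound, let $T=\varphi'$ be the monotone transport and $r:=\eps^{1/(1+\sigma)}$. Cut $[0,1]$ at the multiples of $r^\sigma$ and at the points where $T$ enters a new interval of the grid $r\Z$. This produces $O(r^{-\sigma})$ intervals. For $x,x'$ in the interior of one of them,
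\[
  \hat c(x,T(x'))\le|x-x'|\,|T(x)-T(x')|\le r^{1+\sigma}=\eps.
\]
The quantized coupling associated with these cells gives $G_\eps\le\sigma\log(1/r)+O(1)$, as required.

The two values in the last claim correspond to $(\sigma_i)=(1,\dots,1,\sigma,0,\dots,0)$ and to $\sigma_i\equiv s/d$. The intermediate values follow by continuity.
\end{proof}

Next, we show that a factor growing with the dimension is necessary in Theorem~\ref{th:general}. In particular, the conclusion $\Q_\eps=\OT_\eps+O(\eps)$ of Theorem~\ref{th:main} can fail when both marginals are singular.

\begin{proposition}[Loss in quantization]\label{pr:failure}
Let $m\ge1$ and $d\ge(m^2+5m+2)/2$. There are compactly supported $\mu,\nu$ on $\R^d$ and a constant $K$ such that for all $\eps\in(0,1]$,
\[
  \OT_\eps-\OT\le\frac12\,\eps\log\frac1\eps+K\eps,\qquad
  \Q_\eps-\OT\ge\frac{m+2}4\,\eps\log\frac1\eps-K\eps.
\]
For $m=1$ and $d=4$, the marginals live on smooth surfaces and the two coefficients are $1/2$ and $3/4$.
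\end{proposition}

\begin{proof}
We encode a point $(u,v)\in\R^m\times\R$ and a hyperplane with coefficients $(a,b)\in\R^m\times\R$ by
\[
  x=\big((u_iu_j)_{i\le j},\ u,\ vu,\ v\big),\qquad
  y=\big((-(2-\delta_{ij})a_ia_j)_{i\le j},\ -2ba,\ 2a,\ 2b\big),
\]
adding zero coordinates if needed. Both maps are injective, and
\[
  F:=(v-a\cdot u-b)^2=v^2+b^2-x\cdot y.
\]
Let $(u,a,b)$ be uniform on $[0,1]^{2m+1}$ and $v:=a\cdot u+b$, and let $\mu,\nu$ be the laws of $x,y$. The difference $c-F$ is a function of $x$ plus a function of $y$, and $F\ge0$ vanishes under the coupling just described. Therefore $\int c\,d\pi-\OT=\int F\,d\pi$ for all $\pi\in\Pi(\mu,\nu)$. From now on we use the coordinates $(u,v)$ and $(a,b)$, in which
\[
  h(a,b)=0,\qquad0\le h(u,v)\le\log(m+1).
\]

For the upper bound, divide $[0,1]$ into intervals of length $\tau:=1/\lceil\eps^{-1/2}\rceil$. In the above coupling, replace $b$ by a point $b'$ drawn uniformly from the interval containing $b$. The marginals are unchanged and $F\le\tau^2\le\eps$. As $h(u,v,a)=h(u,b,a)=0$, we have $h(u,v,a,b')=\log\tau$. The mutual information is thus $h(u,v)+\log(1/\tau)$, and the first claim follows.

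For the lower bound, consider a quantized coupling whose label $Z$ has finite entropy. Conditionally on $Z=z$, the pairs $(u,v)$ and $(a,b)$ are independent. Denote the conditional means of $u,a$ by $\bar u,\bar a$, their covariance matrices by $\Sigma_u,\Sigma_a$, and the conditional mean of $F$ by $t_z$. In
\[
  v-a\cdot u-b=(v-\bar a\cdot u)-(b+a\cdot\bar u)-(a-\bar a)\cdot(u-\bar u)+\bar a\cdot\bar u,
\]
the three random terms are conditionally uncorrelated. Hence
\[
  \Var(v-\bar a\cdot u\,|\,z)+\Var(b+a\cdot\bar u\,|\,z)+\tr(\Sigma_u\Sigma_a)\le t_z,
\]
and in particular $\det\Sigma_u\det\Sigma_a\le t_z^m$. Entropy is invariant under shears, subadditive, and maximized by Gaussians for given covariance. It follows that
\begin{align*}
  h(u,v\,|\,z)+h(a,b\,|\,z)
  &\le h(u\,|\,z)+h(a\,|\,z)+h(v-\bar a\cdot u\,|\,z)+h(b+a\cdot\bar u\,|\,z)\\
  &\le\frac{m+2}2\log t_z+K.
\end{align*}
Set $t:=\int F\,d\pi=\sum_zp_zt_z$. Averaging over $z$ and using Jensen's inequality,
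\[
  2H(p)\ge I(u,v;Z)+I(a,b;Z)\ge\frac{m+2}2\log\frac1t-K.
\]
Thus $\Q_\eps-\OT\ge\inf_{t>0}\big(t+\frac{m+2}4\eps\log(1/t)\big)-K\eps$. The infimum is attained at $t=(m+2)\eps/4$, which gives the second claim.
\end{proof}

\begin{remark}[Dimension three]
For $d=3$, Theorem~\ref{th:general} bounds the loss in the leading term by a factor of two. We do not know whether a loss occurs. The question is closely related to that of counting incidences between points and halfspaces in $\R^4$ in the absence of large complete bipartite subgraphs, for which the bounds in~\cite{CH23} do not match.
\end{remark}

\appendix
\section{Appendix}\label{se:appendix}

Because the error in Theorem~\ref{th:main} is explicit, the exactness of quantization at leading order extends to the full setting of Brenier's theorem.

\begin{proposition}
Let $\mu,\nu\in\cP_2(\R^d)$. If $\mu$ is absolutely continuous, then $\Q_\eps-\OT_\eps=o(\eps\log(1/\eps))$ as $\eps\to0$.
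\end{proposition}

\begin{proof}
Let $\mu^\eps$ be the convolution of $\mu$ with the centered Gaussian of covariance $\eps^2\,\mathrm{Id}$. Then $W_2(\mu,\mu^\eps)\le\sqrt d\,\eps$. By Lemma~\ref{le:stability} and Theorem~\ref{th:main} for $(\mu^\eps,\nu)$,
\[
  \Q_\eps-\OT_\eps\le K\eps\big(1+D(\mu^\eps,\gamma)\big),\qquad\eps\in(0,1].
\]
We can write $\mu=(1-t)\mu'+t\mu''$, where $\mu',\mu''\in\cP_2(\R^d)$, the density of $\mu'$ is bounded and $t>0$ is arbitrarily small. Entropy is concave, and the entropy of a convolution is at least that of either factor. Thus $h(\mu^\eps)\ge(1-t)h(\mu')-td\log(1/\eps)$. As the second moments of $\mu^\eps$ are bounded and $t$ is arbitrary, we obtain $D(\mu^\eps,\gamma)=o(\log(1/\eps))$.
\end{proof}

\end{document}
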